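# Incremental Covering: An Exact, Output-Sensitive Method for Infinite-Horizon Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental pruning performs one dynamic-programming update for a partially observable Markov decision process (POMDP) in time polynomial in its input and in the action-value functions it produces. We obtain a guarantee of this kind for the entire infinite-horizon problem. For any fixed discount rate, if either the number of actions or the number of observations is bounded, a randomized algorithm finds the exact optimal solution in time polynomial in the sizes of the POMDP and of that solution. With neither bound, the time is quasi-polynomial. The method also has a precision parameter. On any discounted POMDP, it reaches error $\epsilon$ using only a logarithmic factor more vectors than are necessary for an error that is smaller by a polynomial factor.

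## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) has finite sets of states $\mathcal S$, actions $\mathcal A$, and observations $\mathcal Z$. Action $a$ in state $s$ earns reward $r^a(s)$, leads to state $s'$ with probability $\Pr(s'|s,a)$, and then produces observation $z$ with probability $\Pr(z|s',a)$. The agent tracks an information state $x$ in the simplex $\Delta$ of distributions over $\mathcal S$. After action $a$ and observation $z$, this becomes

$$x^a_z(s')=\frac{\Pr(z|s',a)\sum_s\Pr(s'|s,a)x(s)}{\Pr(z|x,a)},$$

where $\Pr(z|x,a)$ is the normalizing constant. The goal is to maximize expected total reward, discounted at rate $\gamma<1$, from every information state.

The optimal value function need not have a finite description, and comparing the optimal value with a threshold is undecidable (Madani, Hanks, & Condon 2003). Sometimes, however, the function is the upper surface of finitely many vectors, and these define an optimal finite-state controller (Sondik 1978; Hansen 1998). The natural demand on an exact algorithm is that it be fast whenever this answer is small.

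For a single dynamic-programming (DP) update, the demand has been met. The witness algorithm (Littman, Cassandra, & Kaelbling 1996) and incremental pruning (Zhang & Liu 1996; Cassandra, Littman, & Zhang 1997) take time polynomial in their input and in the number of vectors in the new action-value functions. Counting vectors separately for each action is necessary for such a bound unless NP = RP (Littman, Cassandra, & Kaelbling 1996).

These bounds do not extend to a sequence of updates, since intermediate value functions can be exponentially larger than their limit. In the main experiments of Cassandra, Littman, and Zhang (1997), the problem on which incremental pruning was slowest had a final value function of only nine vectors. Policy iteration (Hansen 1998) and point-based acceleration (Zhang & Zhang 2001) reduce the number of updates, but do not bound their cost by the size of the answer. Hsu, Lee, and Rong (2007) bound the cost of approximation by a covering number of the reachable information states, which can be exponential even when one vector is optimal. The only earlier bound we know in terms of solution size comes from enumerating controllers, and it is exponential.

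In this paper, we present *incremental covering*. Let $L$ be the bit length of the POMDP, $N$ the total number of vectors in its optimal action-value functions, and $H=1/(1-\gamma)$. Without being told $N$, the algorithm finds the exact solution in time

$$(L+N+H)^{O(H\log(|\mathcal A|H))}$$

(Theorem 2). The exponent does not depend on the number of states or observations, and no separation or observability assumption is made. A variation is polynomial in the number of actions when the number of observations is bounded (Theorem 3). These results are partially observable counterparts of the polynomial bound for value iteration at a fixed discount rate (Tseng 1990). Cassandra, Littman, and Zhang also asked for an algorithm with adjustable precision. Theorem 1 gives one whose cost depends on the size of the smallest approximate solution.

## 2 DP UPDATES

Write $d=|\mathcal S|$, $A=|\mathcal A|\ge2$, and $\mathcal Z=\{z_1,\dots,z_k\}$. All data are rational, and rewards are rescaled to lie in $[0,1]$. The vector of ones is $\mathbf 1$, and $e_s$ is a unit vector.

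A finite set $W$ of vectors represents the function $W(x)=\max_{w\in W}x\cdot w$. Inequalities between vectors, sets, and functions refer to their values on $\Delta$. A function that has such a representation has a unique smallest one, contained in all the others. It can be extracted by linear programming, an operation called *purging*.

The cross sum of two sets is $W\oplus W'=\{w+w'\mid w\in W,w'\in W'\}$. The *excess* of a vector over a set is

$$\operatorname{ex}(g,W)=\max_{x\in\Delta}\,\bigl(x\cdot g-W(x)\bigr),$$

and is found by one linear program.

Following Cassandra, Littman, and Zhang (1997), define

$$\tau(\alpha,a,z)(s)=r^a(s)/k+\gamma\sum_{s'}\alpha(s')\Pr(z|s',a)\Pr(s'|s,a).$$

The DP update takes a set $U$ to $\bigcup_a\bigoplus_z\tau(U,a,z)$. On functions, it is a monotone $\gamma$-contraction whose fixed point is the optimal value function $V^*$. We will work with the partial sums

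$$f^a_i(x)=\sum_{j\le i}\Bigl(x\cdot r^a/k+\gamma\Pr(z_j|x,a)V^*(x^a_{z_j})\Bigr).\tag{1}$$

Thus $f^a_k$ is the optimal action-value function for $a$, and $V^*=\max_a f^a_k$.

Every policy has a value vector in $[0,H]^d$. Taking the closed convex hull of these vectors, applying $\tau$, and summing shows that each $f=f^a_i$ has the form

$$f(x)=\max_{\alpha\in K}x\cdot\alpha,\qquad K\subseteq[0,H]^d\text{ compact and convex}.\tag{2}$$

Equation 2 extends $f$ to all $x\ge0$. We call a maximizing $\alpha$ a *tangent* at $x$.

### 2.1 THE SIZE OF A SOLUTION

A *$\delta$-cover* of $f$ is a finite set $\Gamma$ with $f-\delta\le\Gamma\le f$. Let $N_a(\delta)$ be the size of the smallest $\delta$-cover of $f^a_k$, and put $N(\delta)=\sum_aN_a(\delta)$. This is finite for every $\delta>0$. The exact size $N=N(0)$ is finite precisely when $V^*$ has a finite representation.

Incremental pruning is efficient because a purged cross sum is at least as large as each purged summand (Cassandra, Littman, & Zhang 1997, Equation 11). We need the approximate form of that fact.

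**Lemma 1** *For all $\delta\ge0$, each $f^a_i$ has a $\delta$-cover with at most $N_a(\delta)$ vectors, whenever this number is finite.*

**Proof**: Write $f^a_k=f+h$, where $f=f^a_i$ and $h$ is convex. Let $\Gamma$ be a $\delta$-cover of $f^a_k$. For $g\in\Gamma$,

$$\min_{x\in\Delta}\max_{\alpha\in K}\,\bigl(x\cdot\alpha+h(x)-x\cdot g\bigr)\ge0.$$

The expression is convex in $x$ and linear in $\alpha$. By the minimax theorem, some $\alpha_g\in K$ satisfies $x\cdot\alpha_g\ge x\cdot g-h(x)$ for all $x\in\Delta$. The set of these $\alpha_g$ lies below $f$ and above $\Gamma-h\ge f-\delta$. □

### 2.2 WHY REPEATED UPDATES DO NOT SUFFICE

Take $\gamma>0$, two actions $0$ and $1$, and one observation. The states are the pairs $(i,b)$ with $1\le i\le m$ and $b\in\{0,1\}$, together with absorbing states *good* and *bad*. State $(i,b)$ moves to $(i-1,b)$ when $i>1$. State $(1,b)$ moves to *good* under action $b$ and to *bad* otherwise. Let $v$ be the indicator vector of *bad*, and let a move from $s$ to $s'$ pay $v(s)-\gamma v(s')$, before rescaling.

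The reward over $t$ steps telescopes to $v(s_0)-\gamma^tv(s_t)$. Both optimal action-value functions therefore equal $x\cdot v$, and $N=2$. Now let $t\ge m$, and start uniformly on $(1,b_1),\dots,(m,b_m)$. An optimal $t$-step plan must begin with $b_1,\dots,b_m$. So value iteration from zero needs $2^m$ vectors at every stage from $m$ onward, however its exact updates are implemented.

## 3 GROWING SETS OF VECTORS

Suppose $W$ lies below $f=f^a_i$, and we know a point where the gap is at least $\rho$. Adding a nearly optimal vector at that point may accomplish little, because the vector may be good on only a tiny region. This section gives a procedure that instead halves the excess of some vector in an *unknown* smallest cover of $f$. It uses only estimates of the values of $f$. Crucially, the error allowed in these estimates is nearly proportional to $\rho$, however small $\rho$ is.

Throughout the section, $0<\rho\le H$ and $E=kH\rho$. We assume

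$$0\in W\subseteq[-H,H]^d,\qquad f-E\le W\le f,\qquad f(x_0)-W(x_0)\ge\rho\tag{3}$$

for a given $x_0\in\Delta$. Set $n=d+1$ and

$$J=n\lceil\log_2(16n^2H^2/\rho)\rceil+1,\qquad \mu=\frac1{8J},\qquad T=128nJ,$$

$$\eta=\frac{\rho}{300T},\qquad\lambda=\frac{4nE}{\mu},\qquad\theta=\frac{\eta}{18n\lambda},\qquad\delta=\frac{\lambda\theta^2}{2}.$$

Then $\theta\le\mu$, $\delta\le\eta$, and, for an absolute constant $C_0$,

$$\delta=\frac{\rho}{C_0\,n^5J^3kH}.\tag{4}$$

We assume that $f(y)$ can be estimated to within $\delta$ whenever $y\ge0$ and $y\cdot\mathbf1\le4$. Section 4 supplies the estimates.

### 3.1 A LOCAL NORM

We work with points $(y,t)\in\mathbb R^d\times\mathbb R$, and call $y\cdot\mathbf1$ the *mass* of the point. The *constraints* are the linear functions $y(s)$ for $s\in\mathcal S$, and $t-y\cdot w$ for $w\in W$. They are all nonnegative exactly when $y\ge0$ and $t\ge W(y)$. Define

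$$\phi(y,t)=f(y)-t,\qquad\phi_g(y,t)=y\cdot g-t.$$

A point $p=(x,t)$ is *regular* if

$$x(s)\ge\frac{\rho}{8dH}\ \text{ for all }s,\qquad t-W(x)\ge\frac\rho8,\qquad x\cdot\mathbf1\le2,\qquad\phi(p)\ge\frac\rho4.$$

For such a point, let $\|v\|_p=\max_c|c(v)|/c(p)$, where $c$ ranges over the constraints. The unit ball around $p$ is the region studied by Macbeath (1952). For a set $B$ of $n$ constraints, regarded as the rows of a matrix, put

$$D_B(p)=\frac{|\det B|}{\prod_{c\in B}c(p)},\qquad D(p)=\max_BD_B(p).$$

Let $B_0$ consist of the functions $y(s)$ and $t$; the last is a constraint because $0\in W$. At a regular point, $x(s)\le2$ and $t\le f(x)\le2H$. Also, every coefficient of every $c/c(p)$ has absolute value at most $8dH/\rho$. Hence

$$(2H)^{-n}\le D_{B_0}(p)\le D(p)\le(8n^2H/\rho)^n.\tag{5}$$

The ratio of the two outer bounds is less than $2^J$.

### 3.2 FINDING A FLAT POINT

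FLATTEN, shown in Figure 1, finds a point near $p$ at which all nearly tangent vectors nearly agree in the local norm. Lee, Sidford, and Vempala (2018) obtain gradients from noisy values of a convex function by moving to a random nearby point. We use a quadratic penalty for the same purpose, as in the variational principle of Borwein and Preiss (1987). Lines 1–2 are the barycentric-spanner construction of Awerbuch and Kleinberg (2004).

In the figure, $F(\xi)=\phi(p+\sum_j\xi_ju_j)$. Its estimate $\tilde F(\xi)$ is computed once and stored, and $\operatorname{score}(\xi)=\tilde F(\xi)-\lambda\|\xi\|_2^2$.

```
FLATTEN(p)
1  B ← B_0
2  while exchanging one member of B more than doubles D_B(p)
      do make the exchange
3  with B = {c_1,…,c_n}, define u_1,…,u_n by
      c_i(u_i) = c_i(p)/2, and c_i(u_j) = 0 for i ≠ j
4  ξ ← 0
5  while some ξ' = ξ ± θe_j has score(ξ') ≥ score(ξ) + 2δ
      do ξ ← ξ'
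6  p' ← p + Σ_j ξ_j u_j
7  ψ ← the linear function with ψ(u_j) = (F̃(ξ+θe_j) − F̃(ξ))/θ
8  return (p', ψ)
```

Figure 1: Estimating a tangent in the local norm.

**Lemma 2** *Let $p$ be regular. FLATTEN makes fewer than $J$ exchanges and $O(nE/\delta)$ estimates. Its output $p'=(x',t')$ satisfies $\|p'-p\|_p\le\mu$ and $\phi(p')\ge\phi(p)$. For every vector $g\le f$ with $x'\cdot g\ge f(x')-3\delta$,*

$$|\phi_g(v)-\psi(v)|\le\eta\|v\|_p\quad\text{for all }v\in\mathbb R^n.\tag{6}$$

**Proof**: Equation 5 bounds the number of exchanges. When they end, Cramer's rule expresses each $c/c(p)$ in terms of the $c_i/c_i(p)$ with coefficients in $[-2,2]$. Thus $\|u_j\|_p\le1$. Moreover, any $v$ equals $\sum_jv_ju_j$ with $\sum_j|v_j|\le2n\|v\|_p$.

If $\|\xi\|_1\le1$, the point $p+\sum_j\xi_ju_j$ has nonnegative constraints and mass at most 4. Equation 3 then gives $F(\xi)\le4E$. Since $F$ is convex and $F(0)\ge0$, it follows that $F(\xi)-F(0)\le4E\|\xi\|_1$.

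After any positive number of steps in line 5, the score has risen by at least $2\delta$, so

$$F(\xi)-F(0)\ge\lambda\|\xi\|_2^2\ge\lambda\|\xi\|_1^2/n.$$

By induction, $\|\xi\|_1\le4nE/\lambda=\mu$ throughout, and every queried point has $\|\xi'\|_1\le\mu+\theta<1$. We also get $\phi(p')\ge\phi(p)$. The score can rise by at most $4E+2\delta$, which bounds the number of estimates.

At termination, fix $j$ and write $F_0=F(\xi)$ and $F_\pm=F(\xi\pm\theta e_j)$. Adding the two stopping conditions and allowing for estimation error gives

$$F_++F_--2F_0\le2\lambda\theta^2+4\delta+4\delta=12\delta.$$

The linear function $\phi_g$ lies below $\phi$ and is within $3\delta$ of it at $p'$. Therefore

$$F_+-F_0-15\delta\le F_0-F_--3\delta\le\theta\phi_g(u_j)\le F_+-F_0+3\delta.$$

Since $\theta\psi(u_j)$ is within $2\delta$ of $F_+-F_0$, we have $|\phi_g(u_j)-\psi(u_j)|\le18\delta/\theta$. Equation 6 follows from $2n\cdot18\delta/\theta=\eta$. □

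### 3.3 CENTERING THE POINT

Equation 6 is useful only within a moderate local distance of $p$. GROW, shown in Figure 2, checks whether the estimated tangent rises above $W$ anywhere far away. If it does, the point moves in that direction. Otherwise, the estimate is accurate wherever it matters.

The test in line 5 takes one linear program per constraint. ROUND$(v,h)$ rounds each coordinate of $v$ down to a multiple of the largest power of two not exceeding $h$.

```
GROW(f, W, x_0, ρ)
1  x ← x_0 + (ρ/(4dH))·1;  p ← (x, W(x) + ρ/4)
2  loop
3     (p', ψ) ← FLATTEN(p);  write ψ(y,t) = κ(y·β − t)
4     P ← {(y,t) | y ∈ Δ, W(y) ≤ t ≤ y·β}
5     if some q ∈ P has ‖q‖_p ≥ T
6        then p ← ROUND(p' + 16n·q/‖q‖_p, η/(nH))
7        else return ROUND(β − ηT·1, ηT)
```

Figure 2: Choosing the vector to add.

**Lemma 3** *Under Equation 3, GROW stops within $J$ passes and returns $w\in[-H,H]^d$ with $w\le f$. Every $\delta$-cover of $f$ contains a vector $g$ such that*

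$$\operatorname{ex}(g,W)\ge\rho/15\qquad\text{and}\qquad\operatorname{ex}(g,W\cup\{w\})\le\rho/30.$$

**Proof**: In a pass that starts at a regular $p$, let $g_0$ be a tangent at $x'$. Apply Equation 6 to $g_0$ and $v=(0,1)$. This shows that $\kappa=-\psi(0,1)$ satisfies $|\kappa-1|\le8\eta/\rho\le1/2$. So $\beta$ is well defined, and $P$ consists of the points of mass 1 at which $\psi$ and all constraints are nonnegative.

*The point stays regular.* Initially, $x(s)\ge\rho/(4dH)$, $t-W(x)=\rho/4$, and the mass is at most $5/4$. Also, $f(x)\ge f(x_0)$ and $W(x)\le W(x_0)+\rho/4$, so $\phi(p)\ge\rho/2$.

Consider a move from $p$ to $p^+$ in line 6, and put $\sigma=16n/\|q\|_p\le\mu$. Rounding changes $\phi$ by at most $\eta$, and moves the point by at most $8\eta/\rho\le\mu$ in the local norm. Hence every constraint satisfies

$$c(p^+)\ge(1-2\mu)c(p)+\sigma c(q),\qquad c(q)\ge0,\tag{7}$$

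and the mass rises by at most $5\mu$. Since $\psi(q)\ge0$, Lemma 2 gives

$$\phi(p^+)\ge\phi_{g_0}(p')+\sigma\phi_{g_0}(q)-\eta\ge\phi(p)-17n\eta.$$

Now $(1-2\mu)^J\ge1/2$, $5/4+5\mu J<2$, and $17n\eta J<\rho/4$. By induction, the point is regular after each of the first $J$ moves.

*Each move halves $D$.* By Equation 7, no $D_B$ grows by more than a factor of $(1-2\mu)^{-n}\le2$. This settles every $B$ with $D_B(p)\le D(p)/4$.

For any other $B$, Cramer's rule expresses every normalized constraint $c/c(p)$ in terms of those in $B$, with coefficients in $[-4,4]$. Because $\|\sigma q\|_p=16n$, some $c\in B$ has $\sigma c(q)\ge4c(p)$. Equation 7 then gives $D_B(p^+)\le2D_B(p)/4$.

Thus $D(p^+)\le D(p)/2$. By Equation 5, there are fewer than $J$ moves.

*The returned vector is a lower bound.* In the last pass, every point of $P$ has norm less than $T$. Let $y\in\Delta$. If $y\cdot\beta<W(y)$, then $y\cdot w\le f(y)$ is immediate. Otherwise $(y,y\cdot\beta)\in P$, and Equation 6 gives $y\cdot\beta\le y\cdot g_0+\eta T\le f(y)+\eta T$. So $w\le f$, and in particular $w(s)\le H$.

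The point $(e_s,g_0(s))$ has norm at most $16dH/\rho$. Applying Equation 6 there gives $|\beta(s)-g_0(s)|\le32dH\eta/\rho\le H/2$. Hence $w(s)\ge-H/2-2\eta T\ge-H$.

*An excess is halved.* Given a $\delta$-cover, let $g$ be its best vector at $x'$. The mass of $p'$ is at most 3, so Equation 6 applies to $g$, and

$$\phi_g(p')\ge\rho/4-3\delta\ge\rho/5.$$

Since $t'\ge W(x')$, dividing by the mass gives $\operatorname{ex}(g,W)\ge\rho/15$.

Now take any $y\in\Delta$ with $y\cdot g\ge W(y)$, and put $q=(y,y\cdot g)$. Its constraints are nonnegative, and $\phi_g(q)=0$. Suppose $\|q\|_p>4T$, and let $q'=p'+4Tq/\|q\|_p$. This point has nonnegative constraints, mass at most 4, and norm between $4T$ and $4T+2$. Also,

$$\psi(q')\ge\phi_g(q')-\eta(4T+2)\ge\rho/5-6\eta T>0.$$

Scaling $q'$ to mass 1 gives a point of $P$ with norm at least $T$, a contradiction.

So $\|q\|_p\le4T$, and Equation 6 yields $\kappa(y\cdot\beta-y\cdot g)\ge-4\eta T$. Therefore

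$$y\cdot g\le y\cdot\beta+8\eta T\le y\cdot w+10\eta T=y\cdot w+\rho/30.\qquad\square$$

## 4 ESTIMATING VALUES

GROW needs estimates whose error is smaller than the current error $E$ by a polynomial factor. A lookahead search of logarithmic depth provides them. Sampling observations, as proposed by Kearns, Mansour, and Ng (2002), removes $k$ from the branching factor. To keep the cost polynomial, we use the multilevel scheme of Beck, Jentzen, Kleinberg, and Kruse (2023), started from the current approximation. We include a short proof of the form we need.

**Lemma 4** *Let $U$ be an $E$-cover of $V^*$, and let $0<\delta'\le E$. For any $x\in\Delta$, we can estimate $V^*(x)$ to within $\delta'$, with failure probability at most $\chi$, in time $(2E/\delta')^{O(H\log(AH))}$ times a polynomial in $L$, $\log(1/\chi)$, and the bit lengths of $U$ and $x$.*

**Proof**: Put $M=\lceil128AH^2\rceil$ and $\zeta=(1+\gamma)/2$. Define $X_0(x)=U(x)$ and $X_m(x)=\max_a(x\cdot r^a+\gamma Y_a)$, where

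$$Y_a=\sum_z\Pr(z|x,a)U(x^a_z)+\sum_{l=1}^{m-1}Y_{a,l}.$$

Here $Y_{a,l}$ is the average of $M^{m-l}$ samples of $X_l(x^a_z)-X_{l-1}(x^a_z)$. Each sample uses a fresh $z\sim\Pr(\cdot|x,a)$ and fresh recursive calls.

We claim that the root-mean-square error of $X_m(x)$ is at most $E\zeta^m$ for all $x$. This holds for $m=0$. For the inductive step, the expectation of $Y_a$ telescopes, and is within $E\zeta^{m-1}$ of $\sum_z\Pr(z|x,a)V^*(x^a_z)$. Since $\zeta\ge1/2$,

$$\operatorname{Var}Y_a\le\sum_{l=1}^{m-1}\frac{4E^2\zeta^{2(l-1)}}{M^{m-l}}\le\frac{32E^2\zeta^{2(m-1)}}{M}.$$

Summing over actions shows that $\max_a|Y_a-\mathbb EY_a|$ has root mean square at most $E\zeta^{m-1}/(2H)$. The error of $X_m$ is thus at most $E\zeta^{m-1}(\gamma+1/(2H))=E\zeta^m$.

The number of calls satisfies $c_0=1$ and $c_m\le1+A\sum_{l=1}^{m-1}M^{m-l}(c_l+c_{l-1})$. Induction gives $c_m\le(5AM)^m$.

Take $m=O(H\log(2E/\delta'))$ large enough that $E\zeta^m\le\delta'/2$. One run then succeeds with probability at least $3/4$, and the median of $O(\log(1/\chi))$ runs suffices. The bit lengths of all numbers are polynomial in the input lengths and the number of calls. □

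Applying Lemma 4 with $\delta'=\delta/4$ to the terms of Equation 1 gives the estimates assumed in Section 3.

## 5 INCREMENTAL COVERING

Incremental pruning builds one set for each partial cross sum and discards these sets after every update. Incremental covering, shown in Figure 3, keeps them for the whole computation. Each set $W^a_i$ approximates the fixed target $f^a_i$. Cross sums serve only to locate a gap, and GROW decides which vector to add.

This division of labor resembles learning from membership queries and counterexamples (Angluin 1987). Bhattacharyya, Kannan, and Kumar (2023) learn polytopes from an approximate optimization oracle alone, with an exponent that grows with the required relative accuracy. Here, the counterexamples let us reach exponentially small errors.

```
INCCOVER(ε)
1  W^a_i ← {0} for all a and all i = 0,…,k
2  loop
3     U ← ∪_a W^a_k
4     ρ ← the maximum of ex(α, W^a_i) over all a, all i ≥ 1,
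             and all α ∈ W^a_{i−1} ⊕ τ(U, a, z_i)
5     if kHρ ≤ ε then return all sets W^a_i
6     let a, i, and x_0 ∈ Δ attain the maximum in line 4
7     W^a_i ← W^a_i ∪ {GROW(f^a_i, W^a_i, x_0, ρ)}
```

Figure 3: The incremental covering method.

**Lemma 5** *Suppose $W^a_i\le f^a_i$ for all $a$ and $i$. After line 4, every $W^a_i$ is a $kH\rho$-cover of $f^a_i$, and $U$ is a $kH\rho$-cover of $V^*$. The choice in line 6 satisfies $H\ge f^a_i(x_0)-W^a_i(x_0)\ge\rho$.*

**Proof**: Let $e=\max_{x\in\Delta}(V^*(x)-U(x))\ge0$. The function represented by $\tau(U,a,z_j)$ lies below the $j$th term of Equation 1, by at most $\gamma\Pr(z_j|x,a)e$. The definition of $\rho$ and induction on $i$ give

$$f^a_i-W^a_i\le i\rho+\gamma e.$$

Taking $i=k$ yields $e\le k\rho+\gamma e$, so $0\le e\le kH\rho$. Consequently $i\rho+\gamma e\le kH\rho$.

For the last claim, every vector $\alpha$ tested against $W^a_i$ lies below $f^a_i$. Also $f^a_i\le H$ and $0\in W^a_i$. □

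### 5.1 COMPLEXITY ANALYSIS

**Theorem 1** *There is an absolute constant $C$ with the following property. For any discounted POMDP and any $\epsilon\in\{1/2,1/4,\dots\}$, put*

$$\ell=\log_2(dkH/\epsilon),\qquad\delta_\epsilon=\frac{\epsilon}{C\,d^8k^2H^2\ell^3}.$$

*With probability at least $1-\chi$, INCCOVER returns an $\epsilon$-cover of every $f^a_i$ with $O(\ell N_a(\delta_\epsilon))$ vectors, in time*

$$\operatorname{poly}\bigl(L,N(\delta_\epsilon),\log(1/\chi)\bigr)\cdot(2dkH\ell)^{O(H\log(AH))}.$$

*The degree of the polynomial is an absolute constant.*

**Proof**: Allow the $j$th use of Lemma 4 a failure probability of $\chi/(2j^2)$. With probability at least $1-\chi$, none fails. In that event, Lemmas 3 and 5 show inductively that all sets remain lower bounds and that every call to GROW satisfies Equation 3.

Every call has $\rho>\epsilon/(kH)$. Hence $J=O(d\ell)$, and Equation 4 gives $\delta\ge\delta_\epsilon$ for a suitable $C$. By Lemma 1, we may fix a $\delta_\epsilon$-cover $\Gamma^a_i$ of each $f^a_i$ with at most $N_a(\delta_\epsilon)$ vectors. These covers are used only in the analysis.

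For $g\in\Gamma^a_i$, the excess $\operatorname{ex}(g,W^a_i)$ starts at no more than $H$ and never increases. By Lemma 3, each addition to $W^a_i$ at least halves one such excess, and that excess was greater than $\epsilon/(15kH)$. A given $g$ can play this role at most $1+\log_2(15kH^2/\epsilon)=O(\ell)$ times. This proves the size bound, and limits the number of passes to $O(k\ell N(\delta_\epsilon))$. Lemma 5 gives the accuracy.

Line 4 forms cross sums of only two sets, so it solves polynomially many linear programs. Rounding keeps the entries of stored vectors, and of the successive points in GROW, to $O(\ell)$ bits. Taking basic solutions keeps the outputs of the linear programs polynomial in length. Finally, $E/\delta$ is polynomial in $d$, $k$, $H$, and $\ell$. Lemmas 2, 3, and 4 now give the time bound. □

Choosing the action that maximizes $W^a_k(x)$ loses at most $\epsilon$ per step in optimal action value, so the resulting policy is within $H\epsilon$ of optimal.

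## 6 EXACT SOLUTIONS

When $N$ is finite, $N(\delta)\le N$ for every $\delta$. The cost in Theorem 1 then depends on the precision only through $\log(1/\epsilon)$, so we can afford enough precision to round to the exact answer. Let $S^*$ and $S^a_i$ be the smallest sets representing $V^*$ and $f^a_i$.

**Theorem 2** *There is a randomized algorithm that, given only a discounted POMDP with $N<\infty$, computes $S^*$, all $S^a_k$, and a finite-state controller that is optimal from every information state. Any answer it returns is correct. With probability at least $3/4$, it finishes in time $(L+N+H)^{O(H\log(AH))}$.*

**Proof**: *The answer has short entries.* The DP update of $S^*$ represents $V^*$, so it contains $S^*$. Thus each $\alpha\in S^*$ satisfies

$$\alpha=\sum_z\tau(\alpha_z,a,z)\tag{8}$$

for some action $a$ and vectors $\alpha_z\in S^*$. These are the evaluation equations of a controller with one node per vector. They form a nonsingular system with matrix $I-\gamma Q$, where $Q$ is stochastic and has order $d|S^*|\le dN$. Also, $S^a_i\subseteq\bigoplus_{j\le i}\tau(S^*,a,z_j)$.

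Call a vector *$b$-simple* if its entries are rationals in $[0,H]$ with denominators at most $2^b$. By Cramer's rule, all vectors in all $S^a_i$ are $b_0$-simple for some $b_0$ polynomial in $L$ and $N$.

*Accurate covers contain approximate copies of the answer.* The excess of a $b$-simple vector over a nonempty set of $b$-simple vectors is determined by $d+1$ constraints of a linear program. So there is a computable $\nu=2^{-\operatorname{poly}(b,L)}\le1$ such that this excess, if positive, is at least $\nu$. Choose $\epsilon=2^{-\operatorname{poly}(b,L)}$ so that

$$\omega=2dH\epsilon/\nu<\min(\nu,2^{-2b-1}).$$

Suppose $b\ge b_0$, let $W$ be an $\epsilon$-cover of $f^a_i$, and let $g\in S^a_i$. At some $x\in\Delta$, the vector $g$ beats all other members of $S^a_i$ by at least $\nu$. With $h=\nu/(2H)$, it remains optimal at each point $y_s=(1-h)x+he_s$.

Let $w\in W$ be best at the average of the $y_s$. The numbers $y_s\cdot(g-w)$ are nonnegative and average at most $\epsilon$, so each lies in $[0,d\epsilon]$. The same holds for $x\cdot(g-w)$, since $x=\sum_sx(s)y_s$. Subtracting gives

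$$h\,|g(s)-w(s)|=|y_s\cdot(g-w)-(1-h)\,x\cdot(g-w)|\le d\epsilon.$$

Thus $\|g-w\|_\infty\le\omega$.

*Rounding recovers the answer.* At most one $b$-simple vector lies within $\omega$ of any given vector, and continued fractions find it in polynomial time (Schrijver 1986). Replace each member of $W$ by this vector, discarding the member if there is none. The new set contains $S^a_i$. Each of its members has excess at most $\omega<\nu$ over $S^a_i$, and hence has no positive excess. So the new set represents $f^a_i$ exactly.

*The answer can be verified.* For $b=2^j$, $j=1,2,\dots$, run INCCOVER with the corresponding $\epsilon$ and with $\chi=2^{-j-2}$. Round its sets and put $U=\bigcup_aW^a_k$. Check that the sets are nonempty and that $W^a_i$ and $W^a_{i-1}\oplus\tau(U,a,z_i)$ represent the same function for all $a$ and $i\ge1$. This takes polynomially many linear programs.

If the check passes, $U$ represents a fixed point of the DP update, which must be $V^*$. Purging gives $S^*$ and the $S^a_i$. Splitting each vector of $S^a_i$ into a member of $S^a_{i-1}$ and a member of $\tau(S^*,a,z_i)$ recovers Equation 8, and hence the controller. From information state $x$, the controller starts at the node whose vector is best at $x$.

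With probability at least $3/4$, no run fails. The check then passes no later than the first $b\ge b_0$. In these runs, $\log(1/\epsilon)$ is polynomial in $L$ and $N$, so Theorem 1 gives the time bound. □

Randomization is used only in Lemma 4. Replacing that lemma by a full lookahead search makes Theorems 1 and 2 deterministic, with exponent $O(H\log(Ak))$.

### 6.1 MANY ACTIONS

When there are few observations, a constant number of exhaustive updates is affordable, and a simpler method removes $A$ from the exponent.

We use the reweighting method of Clarkson (1993) and Brönnimann and Goodrich (1995), in the following form. Suppose a family of subsets of a finite set has VC dimension at most $D$ and has a hitting set of size $K$. Suppose also that a polynomial-time routine, given a candidate set, finds a member of the family that the candidate misses whenever one exists. Then a hitting set of size $O(DK\log(2DK))$ can be found in expected polynomial time.

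**Theorem 3** *For fixed $\gamma$ and $k$, the outputs of Theorem 2 can be computed in expected time polynomial in $L$ and $|S^*|$.*

**Proof**: Fix $m$ with $\gamma^m\le1/4$. Given an $e$-cover $U$ of $V^*$, apply $m$ exhaustive updates. The result $G$ is an $e/4$-cover, and its size is polynomial in $A$ and $|U|$.

For each $g\in S^*$, linear-programming duality gives a convex combination of $G$ that dominates $g-(e/4)\mathbf1$. By Carathéodory's theorem, it needs at most $d+1$ vectors. So some subset $G'$ with at most $(d+1)|S^*|$ vectors satisfies $G'\ge V^*-e/4\ge G-e/4$.

The condition $G'\ge G-e/4$ says that $G'$ hits every set $\{\alpha\in G\mid x\cdot\alpha\ge G(x)-e/4\}$. These sets are cut out by halfspaces, so their VC dimension is at most $d+1$. A missed set can be found by computing $\operatorname{ex}(\alpha,G')$ for each $\alpha\in G$. The reweighting method therefore produces an $e/2$-cover of $V^*$ whose size is polynomial in $d$ and $|S^*|$, independently of $|U|$.

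Start with $U=\{0\}$ and $e=H$, and repeat $O(\log(H/\epsilon))$ times. All vectors are values of plans of depth $O(\log(H/\epsilon))$, so their bit lengths are polynomial. The partial cross sums $\bigoplus_{j\le i}\tau(U,a,z_j)$ are then $\epsilon$-covers of the $f^a_i$, of polynomial size. Round and verify as in Theorem 2, noting that $N\le A|S^*|^k$. □

## 7 DISCUSSION & CONCLUSIONS

We have shown that, at any fixed discount rate, a POMDP with a small exact solution can be solved exactly in quasi-polynomial time, and in polynomial time if it has few actions or few observations. The property behind incremental pruning, that partial cross sums are no larger than the full sum, is what makes the main algorithm work. Applied to the optimal value function, it supplies a small collection of fixed targets, and every added vector makes measurable progress toward one of them.

The results are theoretical. We have not implemented the algorithms, and their exponents are large for discount rates near one. The size measure concerns the whole simplex, so a solution that is simple only on the reachable information states is not covered. Theorem 1 compares with the smallest cover at accuracy $\delta_\epsilon$, which can be much larger than the smallest cover at accuracy $\epsilon$.

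We leave open whether polynomial time is possible when both actions and observations are unbounded, and how far the dependence on the discount rate can be reduced. In incremental covering, both costs arise only in the lookahead of Section 4. Everything else takes time polynomial in $L$, $N$, and $H$.
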